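# IDENTIFYING CORRELATED GAUSSIAN COMPONENTS ONE ENTRY AT A TIME: THE HIGH-DIMENSIONAL ERROR EXPONENT AND THE QUERY COMPLEXITY OF THE SPIKED MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies an observer who must locate $s$ correlated components in a $p$-dimensional Gaussian vector. The covariance is known up to their location, samples are unlimited, and every scalar entry costs one unit. Earlier work fixes the observed subset of a sample before any of it is seen. We consider all strategies that read entries one at a time. For every fixed covariance pattern, we show that the optimal error exponent per entry is $(\Gamma+o(1))/p$ as $p\to\infty$, with $\Gamma$ explicit. For the spiked model with a binary direction, $2\le s\le p/2$ and signal strength $\sigma\le1$, we show that the number of entries needed for a fixed error probability $\delta\le 1/2$ is of order

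$$p+\frac{p}{s\sigma^4}+\frac{p\log s}{k\sigma^4\log(p/k)},\qquad k=\min\{s,\sigma^{-2}\}.$$

A procedure with running time of the same order attains this bound. When the middle term dominates, the optimal error probability with $up/(s\sigma^4)$ entries converges to $e^{-u/4}$.

*Index Terms*— adaptive sensing; error exponent; query complexity; sparse principal component analysis

## 1. INTRODUCTION

When each measurement has a price, the cost of learning a correlation structure is the number of entries read. Geng, Xu and Lai [1, 2] asked how reliably $s$ correlated components out of $p$ can be identified under this cost, and how much adaptivity helps. Their strategies are *slotwise*: the subset observed in a time slot depends on earlier slots only. Their upper and lower bounds do not match. Moreover, an observer who polls sensors or queries a stored data matrix can look at one entry before paying for the next. We call such strategies *entrywise*. They include every algorithm that accesses the data by reading entries.

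We prove three results for this class, with the model parameters known.

1. **Error exponent (Theorem 4.1).** For every fixed covariance pattern, spiked or not, we find the limit of $p$ times the optimal exponent as $p\to\infty$. For a sufficiently weak spike, it exceeds the slotwise value by a factor of more than $s/2$. We also show that the dimension-free exponent stated in [1, Theorem 4.3] cannot hold when $p>(s+1)^2$.
2. **Budget and time (Theorem 5.1).** For the spiked model of [1] with $2\le s\le p/2$, $\sigma\le1$ and fixed error probability, we find the optimal number of entries and the optimal running time, up to constants. If $\theta=s\sigma^2\le1$ and $s\le p^{1-\epsilon}$ for fixed $\epsilon>0$, both are $\Theta(ps/\theta^2)$. Slotwise strategies then lose a factor of at least order $\log s$.
3. **Limiting error probability (Theorem 5.2).** If $s\sigma^4\to0$ and $(1+\theta)\log s=o(\log p)$, we find the exact limit of the optimal error probability. In this regime, identifying all the components costs asymptotically the same as a sequential search for the first one.

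For comparison, at fixed $\theta$ and $s\le p^{1-\epsilon}$, recovery from complete samples needs order $s\log p$ of them [3]. The planted clique conjecture raises this to roughly $s^2$ for polynomial-time methods in the highly sparse regime [4, 5]. When cost is counted in entries, the procedure of Theorem 5.1 shows that there is no such gap. It touches many samples and reads little of most of them.

Several lines of work are close to ours. [6] studies slotwise detection of a correlated set. For weak signals, its necessary budget is of order $p/(s^2\sigma^4)$, and its sufficient budget in the spiked model is of order $p(\log\log(p/s))^2/(s\sigma^4)$. [7] bounds the exponent in general controlled sensing. [8, 9] show that adaptivity replaces $\log p$ by $\log s$ when the components are independent. Entrywise access to samples is the "huge object" model of property testing [10, 11]. Our algorithms use three existing ideas. Selecting samples in which one variable is extreme appears in genetics [12] and in distributed correlation estimation [13]. Searching by repeated sequential tests comes from [14, 15]. Following a variance test by a correlation test appears in [16]. The main new arguments are the converses for entrywise strategies, in Lemmas 4.2, 5.3 and 5.4.

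Section 2 defines the model, and Section 3 gives the slotwise benchmarks. Section 4 treats the error exponent and Section 5 the budget. Section 6 evaluates the formulas in examples, and Section 7 concludes.

*Notations:* $[p]=\{1,\dots,p\}$, and logarithms are natural. $D$ is the Kullback–Leibler divergence, $d(a\|b)$ its binary version, and $H_b$ the binary entropy. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. Subscripts show dependence on parameters.

## 2. MODEL

Let $\boldsymbol\Sigma$ be a known positive definite $s\times s$ matrix such that no row of $\boldsymbol\Sigma-\mathbf I$ vanishes. Let $\iota:[s]\to[p]$ be an unknown injection. Its image $\mathcal S$ is the *support*. The data form an array $(x_{t,i})$, $t\ge1$, $i\in[p]$, with i.i.d. rows. In each row, $(x_{t,\iota(a)})_{a\in[s]}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and the remaining entries are independent standard normals. Columns outside $\mathcal S$ are called *null*.

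The *spiked model* of [1] is

$$x_{t,i}=\sigma g_t\mathbf 1\{i\in\mathcal S\}+z_{t,i},\tag{1}$$

where all $g_t$ and $z_{t,i}$ are independent standard normals. For this model we write

$$\rho=\sigma^2,\qquad \kappa=s/p,\qquad k=\min\{s,1/\rho\}.$$

An *entrywise strategy* with budget $N$ reads at most $N$ distinct entries and outputs a set $\hat{\mathcal S}$ of size $s$. Each position may depend on private randomness and on all the values read so far, and old rows may be revisited. Since rows are i.i.d., we may assume that only the first $N$ are used. A *slotwise strategy* visits each row once and chooses all its positions in that row beforehand. The procedures in this paper never revisit a row, and they read each row in at most two batches.

Let $P_e^*(N)$ be the infimum of $\max_\iota P_\iota(\hat{\mathcal S}\ne\mathcal S)$ over entrywise strategies. Let $N^*(\delta)$ be the least budget at which some strategy has maximal error at most $\delta$. The optimal exponents are

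$$\underline E_p=\liminf_{N\to\infty}-\frac1N\log P_e^*(N),\qquad \overline E_p=\limsup_{N\to\infty}-\frac1N\log P_e^*(N).$$

Averaging the error over a positive prior, as in [1], gives the same exponents.

We use two standard facts. The *transcript* consists of the private randomness and the entries read. Its likelihood is a factor depending only on the strategy, times the Gaussian density of those entries. Hence likelihood ratios and conditional laws can be computed as if the positions had been fixed in advance. Also, if an event has probability $a$ under $P$ and $b$ under $P'$, then

$$D(P\|P')\ge d(a\|b)\ge a\log(1/b)-H_b(a).\tag{2}$$

## 3. BACKGROUND FROM SLOTWISE SAMPLING STRATEGIES

In the spiked model, [1, Theorem 3.1] bounds the non-adaptive exponent by $(2s-1)\rho^2/(8p)+o(\rho^2)$ as $\rho\to0$. This section gives corresponding benchmarks for adaptive slotwise strategies. The lemma will be used again in Section 5.

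For any $\mathcal R\subset[p]$, let $P_{\mathcal R}$ be the law of the transcript in (1) with support $\mathcal R$. Put

$$I_{\mathcal R}=\sum_{i\notin\mathcal R}D(P_{\mathcal R}\|P_{\mathcal R\cup\{i\}}),\qquad \gamma_m=\frac{m\rho^2}{1+m\rho}.$$

Let $n_t$ be the number of entries read in row $t$. Under $P_{\mathcal R}$, let $\mu_t$ be the conditional mean of $\sigma g_t$ given $(x_{t,i})_{i\in\mathcal R}$. Then $\mu_t\sim\mathcal N(0,\gamma_{|\mathcal R|})$. Note that $\gamma_m\le k\rho^2$ for $m\le s$.

**Lemma 3.1.** *Every entrywise strategy with budget $N$ satisfies*

$$I_{\mathcal R}\le\frac12E_{\mathcal R}\sum_tn_t\mu_t^2+\frac{N\rho^2}4.\tag{3}$$

*If $2\le s\le p/2$ and its error is at most $1/2$, then $I_{\mathcal R}\ge c\,p\log s$ for some $\mathcal R$ of size $s$.*

*Proof:* Reveal the columns in $\mathcal R$. This can only increase the divergence, and these columns have the same law under both hypotheses. Given them, only column $i$ differs. Its entries are $\mathcal N(0,1)$ under one hypothesis and $\mathcal N(\mu_t,1+w)$ under the other, with $0\le w\le\rho$. One read therefore contributes

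$$\frac12\Big[\log(1+w)-\frac{w}{1+w}+\frac{\mu_t^2}{1+w}\Big]\le\frac{\rho^2}4+\frac{\mu_t^2}2.$$

Summing over reads gives (3).

Now draw $\mathcal R$ uniformly among sets of size $s$, and draw $i$ uniformly outside it. The event $\hat{\mathcal S}=\mathcal R$ has probability at least $1/2$ when the support is $\mathcal R$. When the support is $\mathcal R\cup\{i\}$, its probability is at most $1/(s+1)$, because the data carry no information about which support element is $i$. By (2), the mean of $I_{\mathcal R}/(p-s)$ is at least $\frac12\log\frac{(s+1)^2}{4s}\ge c\log s$. ∎

**Corollary 3.2.** *Let $2\le s\le p/2$ in the spiked model. The exponent of slotwise strategies is at most $(2s-1)\rho^2/(4(p-s))$. If $\rho\le1$, a slotwise strategy with error at most $1/2$ needs $N\ge c\,p\log s/(k\rho^2)$.*

*Proof:* For a slotwise strategy, $n_t$ is independent of $\mu_t$. Thus $I_{\mathcal R}\le N(\gamma_{|\mathcal R|}/2+\rho^2/4)$, and the budget bound follows from Lemma 3.1.

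For the exponent, fix $\mathcal R$ of size $s-1$ and draw $i\notin\mathcal R$ uniformly. Under $P_{\mathcal R}$, the event $\hat{\mathcal S}\neq\mathcal R\cup\{i\}$ has probability at least $(p-s)/(p-s+1)$. By (2), the maximal error $P_e$ satisfies $(p-s)\log(1/P_e)\le I_{\mathcal R}+p\log2$. Finally, $\gamma_{s-1}\le(s-1)\rho^2$. ∎

An entrywise strategy can make $n_t$ large only in rows where $\mu_t^2$ is large. The next two sections determine how much this is worth.

## 4. OPTIMAL ERROR EXPONENT

Join $a,b\in[s]$ when $\Sigma_{ab}\ne0$, and call the connected components of this graph *blocks*. For nonempty $\mathcal B\subset[s]$, let $\boldsymbol\Sigma_{\mathcal B}$ be the principal submatrix and put

$$D_{\mathcal B}=D\big(\mathcal N(\mathbf 0,\mathbf I)\,\|\,\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathcal B})\big)=\tfrac12\big[\log\det\boldsymbol\Sigma_{\mathcal B}+\operatorname{tr}(\boldsymbol\Sigma_{\mathcal B}^{-1}-\mathbf I)\big].$$

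For each block $\mathcal K$, define the polynomial

$$F_{\mathcal K}(\beta)=\sum_{\emptyset\ne\mathcal B\subset\mathcal K}\beta^{|\mathcal B|-1}(1-\beta)^{|\mathcal K|-|\mathcal B|}D_{\mathcal B}.$$

It is positive on $(0,1]$, since $D_{\mathcal K}>0$.

**Theorem 4.1.** *For every fixed $\boldsymbol\Sigma$ as in Section 2,*

$$\lim_{p\to\infty}p\,\underline E_p=\lim_{p\to\infty}p\,\overline E_p=\Gamma:=\min_{\mathcal K}\ \max_{0\le\beta\le1}F_{\mathcal K}(\beta).\tag{4}$$

Throughout this section, constants may depend on $\boldsymbol\Sigma$.

### 4.1. Performance Bounds

**Lemma 4.2.** *As $p\to\infty$, $\overline E_p\le\Gamma/p+O(p^{-3/2})$. In the spiked model, for all $p>s$ and $\sigma>0$,*

$$\overline E_p\le\frac{s\log(1+\sigma^2)}{2(p-1)}.\tag{5}$$

*Proof:* Choose a minimizing block $\mathcal K$ and reveal the positions of the other blocks. The observer can simulate those columns, so the problem reduces to locating $\boldsymbol\Sigma_{\mathcal K}$ among $p-O(1)$ columns. We may therefore assume that there is one block.

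As in [6], we compare with the law $Q$ under which all entries are independent standard normals. Draw $\iota$ uniformly. Under $Q$ it is independent of the transcript, so $Q(\hat{\mathcal S}=\mathcal S)\le1/p$. By (2),

$$(1-1/p)\log(1/P_e)-\log2\le E_\iota D(Q\|P_\iota).\tag{6}$$

Let $\mathcal A_t$ be the set of columns read in row $t$. Put $\mathcal B_t=\iota^{-1}(\mathcal A_t)$ and $\mathbf y_t=(x_{t,\iota(a)})_{a\in\mathcal B_t}$. The right side of (6) equals

$$\frac12\sum_tE_\iota E_Q\big[\log\det\boldsymbol\Sigma_{\mathcal B_t}+\mathbf y_t^{\mathsf T}(\boldsymbol\Sigma_{\mathcal B_t}^{-1}-\mathbf I)\mathbf y_t\big].\tag{7}$$

In the spiked model, the quadratic form is nonpositive and the log determinant is at most $|\mathcal B_t|\log(1+\rho)$. Since $E\sum_t|\mathcal B_t|\le sN/p$, this proves (5).

For general $\boldsymbol\Sigma$, condition on the transcript and write $n=n_t\geq 1$. In terms of falling factorials, $\mathcal B_t=\mathcal B$ has probability

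$$\pi_n(\mathcal B)=\frac{(n)_{|\mathcal B|}(p-n)_{s-|\mathcal B|}}{(p)_s}.$$

Given this event, $\iota$ restricted to $\mathcal B$ is a uniform injection into $\mathcal A_t$. Define

$$U_t=\sum_{i\in\mathcal A_t}(x_{t,i}^2-1),\qquad V_t=\sum_{i\ne j\in\mathcal A_t}x_{t,i}x_{t,j}.$$

A squared coordinate of $\mathbf y_t$ has conditional mean $1+U_t/n$. A product of two distinct coordinates has conditional mean $V_t/(n(n-1))$. So row $t$ contributes

$$\sum_{\mathcal B\neq\emptyset}\pi_n(\mathcal B)D_{\mathcal B}+a_nU_t+b_nV_t,\qquad a_n=\sum_{\mathcal B\ne\emptyset}\frac{\pi_n(\mathcal B)}{2n}\operatorname{tr}(\boldsymbol\Sigma_{\mathcal B}^{-1}-\mathbf I).$$

Here $b_n=O(p^{-2})$, because $\pi_n(\mathcal B)\le n(n-1)/(p(p-1))$ when $|\mathcal B|\ge2$. With $\beta=n/p$, we have uniformly in $n$

$$\frac pn\,\pi_n(\mathcal B)=\beta^{|\mathcal B|-1}(1-\beta)^{s-|\mathcal B|}+O(1/p).$$

Hence the first sum is at most $(n/p)(\Gamma+O(1/p))$, and $a_n-a_1=O(n/p^2)$.

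Under $Q$, every new entry is independent of the past. The martingale identities for sums and their squares give

$$EU_t=0,\qquad EU_t^2=2En_t,\qquad E|V_t|\le E\Big(\sum_{i\in\mathcal A_t}x_{t,i}\Big)^2+E\sum_{i\in\mathcal A_t}x_{t,i}^2=2En_t.$$

By Cauchy–Schwarz and $n_t\le p$, we also have $E[n_t|U_t|]\le\sqrt{2p}\,En_t$. Thus (7) is at most $N(\Gamma/p+O(p^{-3/2}))$, and (6) completes the proof. ∎

Theorem 4.3 of [1] states that a slotwise procedure has exponent at least $(1+o(1))\log\sigma^2/(2(s+2))$ as $\sigma\to\infty$. This contradicts (5) whenever $p>(s+1)^2$. No strategy has an exponent independent of $p$, because the support columns may look null on all the occasions when they are read.

### 4.2. An Asymptotically Optimal Adaptive Algorithm

Let $\mathbf C$ be the $p\times p$ covariance matrix of a sample. The first lemma shows that one row of $\mathbf C$ can be learned with an exponent much larger than $1/p$. It uses the threshold selection of [13].

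**Lemma 4.3.** *For all large $p$ and any given $r\in[p]$, a procedure with budget $M$ determines row $r$ of $\mathbf C$ with error probability at most $\exp(-cM\log p/p)$, for all large $M$.*

*Proof:* The entries of $\mathbf C$ lie in a known finite set. Let $v>0$ be the smallest diagonal entry. Put $n=\lfloor M/2\rfloor$ and $m=\lfloor n/p\rfloor$. Read column $r$ in $n$ new rows. In the first $m$ rows with $x_{t,r}^2\ge v\log p$, read all the other entries as well.

For large $p$, a row qualifies with probability at least $p^{-2/3}$. So fewer than $m$ rows qualify with probability at most $\exp(-np^{-2/3}/8)$. Rounding the empirical second moment of all $n$ readings gives $C_{rr}$, except with probability $2e^{-cn}$.

Given column $r$, the least squares slope of column $i$ on column $r$ over the $m$ selected rows is Gaussian. Its mean is $C_{ri}/C_{rr}$, and its variance is at most $C_{ii}/(mv\log p)$. Rounding recovers all the $C_{ri}$, except with probability $2p\exp(-cm\log p)$. ∎

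It is therefore enough to produce a short list of columns that meets a block.

**Lemma 4.4.** *Fix a block $\mathcal K$, $\beta\in(0,1]$ and $\epsilon\in(0,1)$. There is an integer $J$, independent of $p$, for which the following holds for all large $p$. Suppose a given set $\mathcal W\subset[p]$ contains a planted block with covariance $\boldsymbol\Sigma_{\mathcal K}$. Then a procedure with budget $M$ returns at most $J$ columns of $\mathcal W$, and the probability that none of them lies in that block is at most*

$$\exp\big(-(1-\epsilon)^2F_{\mathcal K}(\beta)M/p+O(1)\big)\qquad(M\to\infty).$$

*Proof:* Write $F=F_{\mathcal K}(\beta)$ and $n=\lfloor(1-\epsilon)M/(\beta p)\rfloor$. In $n$ new rows, read each entry of $\mathcal W$ independently with probability $\beta$. Give up if this would exceed the budget, which has probability at most $e^{-\epsilon^2M/3}$.

For an injection $\psi:\mathcal K\to\mathcal W$, let $\ell_\psi$ be the log-likelihood ratio of the entries read in $\psi(\mathcal K)$, for covariance $\boldsymbol\Sigma_{\mathcal K}$ against $\mathbf I$. Say that $\psi$ *passes* if $\ell_\psi\ge-(1-\epsilon)n\beta F$. For the true injection, $Ee^{-\ell_\psi}=1$. It therefore fails with probability at most $e^{-(1-\epsilon)n\beta F}$.

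If $\psi(\mathcal K)$ consists of null columns, $\ell_\psi$ is a sum of $n$ i.i.d. terms with mean $-\beta F$ and exponential moment $1$. By the Chernoff bound, $\psi$ passes with probability at most $e^{-\eta n}$, where $\eta>0$ does not depend on $p$. These events are independent for disjoint images. Put $J_0=\lceil\beta F/\eta\rceil$. The probability that $J_0$ null injections with disjoint images pass is at most $p^{sJ_0}e^{-n\beta F}$.

Take a maximal family of passing injections with disjoint images. At most $s$ of its members meet $\mathcal S$. Outside the exceptional events above, the union of its images has at most $J=s(J_0+s)$ columns, and by maximality it meets the true block. Return this union, or the empty set if the union has more than $J$ columns. ∎

*Proof of Theorem 4.1:* Lemma 4.2 gives the upper bound. For the lower bound, fix $\epsilon\in(0,1)$, an integer $m>s$, and values $\beta_{\mathcal K}\in(0,1]$ with $F_{\mathcal K}(\beta_{\mathcal K})\ge(1-\epsilon)\Gamma$. Choose $J$ large enough for all the blocks. Split the budget into $m$ equal phases.

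In each phase, choose a block that is still missing. Spend a fraction $1-\epsilon$ of the phase applying Lemma 4.4 to the columns not yet assigned to $\mathcal S$. Divide the remainder equally among $J+s$ calls of Lemma 4.3. Apply these calls to the returned columns, and then to every column found to be correlated with one already treated.

A column belongs to $\mathcal S$ exactly when its row of $\mathbf C-\mathbf I$ is nonzero. So, if the calls are correct, they reveal every planted block that meets the list, together with its covariance. The observer then knows which blocks remain, up to relabeling.

At most $s$ successful lists are needed. An error therefore requires a wrong call, or at least $m-s$ failed lists while all calls are correct. The first event has exponent at least $c_{\epsilon,m,J}\log p/p$. The phases use new rows, so a union bound over the failed phases gives the second event an exponent of at least $(1-s/m)(1-\epsilon)^4\Gamma/p$. Let $p\to\infty$, and then let $m\to\infty$ and $\epsilon\to0$. ∎

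## 5. OPTIMAL BUDGET IN THE SPIKED MODEL

We now fix the error probability and allow $s$ and $\sigma$ to vary with $p$. Put

$$L=\log(p/k),\qquad \Psi=p+\frac p{s\rho^2}+\frac{p\log s}{k\rho^2L}.\tag{8}$$

Running time is measured with unit cost for a read, a random draw, or an elementary operation on real numbers.

**Theorem 5.1.** *In the spiked model, let $2\le s\le p/2$, $0<\rho\le1$ and $0<\delta\le1/2$. Then*

$$c\,\Psi\le N^*(\delta)\le C_\delta\Psi.$$

*The upper bound is attained in time $O_\delta(\Psi)$, so the optimal worst-case running time is also of order $\Psi$.*

**Theorem 5.2.** *In the spiked model, suppose that $s\ge2$, $p\to\infty$, $s\rho^2\to0$ and $(1+s\rho)\log s=o(\log p)$. If $Ns\rho^2/p\to u\in[0,\infty)$, then*

$$P_e^*(N)\to e^{-u/4}.$$

The assumptions of Theorem 5.2 say that the middle term of (8) dominates the other two.

### 5.1. Performance Bounds

The first lemma shows that selecting rows increases the information per entry by a factor of at most order $L$.

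**Lemma 5.3.** *Under the assumptions of Theorem 5.1, every entrywise strategy with budget $N$ satisfies $I_{\mathcal R}\le CNk\rho^2L$ whenever $|\mathcal R|=s$.*

*Proof:* Work under $P_{\mathcal R}$ and put $\gamma=k\rho^2$. Let $m_t\le n_t$ be the number of entries of $\mathcal R$ read in row $t$. Let $\hat\mu_t$ be the conditional mean of $\sigma g_t$ given the transcript. Given the transcript, $\mu_t$ has mean $\hat\mu_t$ and variance at most $\gamma$. Hence

$$E\sum_tn_t\mu_t^2\le N\gamma+E\sum_tn_t\hat\mu_t^2.\tag{9}$$

Reading the $(m+1)$st support entry of row $t$ changes the running conditional mean by a centered Gaussian of variance $\gamma_{m+1}-\gamma_m$. Other reads leave it unchanged. Thus $\cosh(\lambda\hat\mu_t)e^{-\lambda^2\gamma_{m_t}/2}$ is the final value of a martingale with mean $1$. Since $\gamma_{m_t}\le\min\{\gamma,n_t\rho^2\}$,

$$E[\cosh(\lambda\hat\mu_t)-1]\le e^{\lambda^2\gamma/2}E\big[1-e^{-\lambda^2\gamma_{m_t}/2}\big]\le\tfrac12e^{\lambda^2\gamma/2}\lambda^2\rho^2En_t.$$

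For every real $w$,

$$w^2\le9L^2+6e^{-3L/2}(\cosh w-1).$$

This is trivial for $|w|\le 3L$. For $|w|\ge3L\ge\log8$, it follows from $w^2\le16e^{-2}e^{|w|/2}$ and $\cosh w-1\ge\frac{49}{128}e^{|w|}$.

Take $\lambda^2=L/\gamma$ and $w=\lambda\hat\mu_t$. Using $\sum_tn_t\le N$ and $n_t\le p=ke^L$, we obtain

$$\lambda^2E\sum_tn_t\hat\mu_t^2\le9L^2N+6pe^{-3L/2}\cdot\frac{e^{L/2}L}{2k}N=(9L^2+3L)N.$$

Combining this with (9) and (3) proves the lemma. ∎

The middle term of (8) needs a different argument. When $s\rho\le1$, the divergence in (6) gives only $N\ge cp/(s^2\rho^2)$, which is too small by a factor $s$. That bound treats the correlations as usable before the observer knows where they are. We show that they are not, by a truncated second moment calculation in which one support column is disclosed.

**Lemma 5.4.** *Suppose that $s\ge2$, $\log s=o(\log p)$, $\rho\to0$ and $\kappa\rho^2N\to u<\infty$. Then $\liminf P_e^*(N)\ge e^{-u/4}$.*

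*Proof:* Fix a strategy for each $p$, and draw $\mathcal S$ uniformly. Let $\tilde P$ be the model whose support entries are $\sigma g_t+\sqrt{1-\rho}\,z_{t,i}$. Under $\tilde P$, every column taken alone is standard normal. Let $Q$ again denote pure noise.

Suppose $m$ support entries of a row are known and have sum $X$. Under $\tilde P$, given $\mathcal S$, the next support entry of the row is $\mathcal N(\mu,1-\omega_m)$, where

$$\mu=\frac{\rho X}{1+(m-1)\rho},\qquad\omega_m=\frac{m\rho^2}{1+(m-1)\rho}\le\min\{\rho,m\rho^2\}.\tag{10}$$

Fix $K>u$ and put $T=\lceil K/\rho^2\rceil$. Let $\nu$ be the step at which the $T$th support entry is read, or the last step if this never happens. Let $\tau\le T$ be the number of support entries read through step $\nu$. Steps 1–3 show that

$$\limsup\rho^2\tilde E\tau\le u,\qquad\tilde P(\tau<T,\ \hat{\mathcal S}=\mathcal S)\to0.\tag{11}$$

*Step 1: a truncated model is close to noise.* Fix a column $i$ and write $\mathcal S=\{i\}\cup\mathcal J$, with $|\mathcal J|=s-1$. Enlarge the filtration so that it contains all of column $i$ from the start. The strategy is unchanged. This column has the same law under $\tilde P$ and $Q$.

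Just before an entry $(t,l)$ with $l\in\mathcal J$ is read, compute $\mu$ in (10) from $x_{t,i}$ and the entries of $\mathcal J$ already read in row $t$. Charge $\mu^2+\rho^2$ to column $l$. Put $\Lambda=\frac12\log p$. The *cutoff* is the first read that would take the total charge of some column above $\Lambda$.

Let $P^\circ_{i,\mathcal J}$ generate entries as $\tilde P$ does before the cutoff. From the cutoff onward, it generates independent standard normals outside column $i$. Put $Z_{\mathcal J}=dP^\circ_{i,\mathcal J}/dQ$.

Each read multiplies $Z_{\mathcal J}$ by a factor with conditional $Q$-mean $1$. This factor equals $1$ unless the read is in $\mathcal J$ and precedes the cutoff. In that case, for $\rho\le1/2$, its conditional second moment is

$$(1-\omega_m^2)^{-1/2}\exp\Big(\frac{\mu^2}{1+\omega_m}\Big)\le e^{\mu^2+\rho^2}.$$

For two sets $\mathcal J$ and $\mathcal J'$, the product of their factors has conditional mean $1$, unless the read is in $\mathcal J\cap\mathcal J'$ and precedes both cutoffs. In that case Cauchy–Schwarz bounds the mean by the exponential of the average of the two charges. These averages sum to at most $\Lambda|\mathcal J\cap\mathcal J'|$ on every path. Therefore

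$$E_Q[Z_{\mathcal J}Z_{\mathcal J'}]\le e^{\Lambda|\mathcal J\cap\mathcal J'|}.$$

Let $\mathcal J$ and $\mathcal J'$ be independent and uniform. A given set of $m$ columns lies in $\mathcal J'$ with probability at most $\kappa^m$. Expanding over subsets of $\mathcal J$ gives

$$Ee^{\Lambda|\mathcal J\cap\mathcal J'|}\le(1+\kappa e^\Lambda)^s\le e^{s^2/\sqrt p}.$$

Let $P_i^\circ$ be the average of $P^\circ_{i,\mathcal J}$ over $\mathcal J$. Its total variation distance from $Q$ is at most $\xi=(e^{s^2/\sqrt p}-1)^{1/2}$. Since $s=p^{o(1)}$, we have $s\xi\to0$.

*Step 2: the cutoff rarely occurs by step $\nu$.* Fix $\mathcal S$ and work under $\tilde P$ in the original filtration. Let $\hat\mu_t(n)$ be the conditional mean of $\sigma g_t$ after $n$ reads, and let $m_t(n)$ count the support entries read in row $t$ by then. For any $i\in\mathcal S$, formula (10) shows that the value $\mu$ used at read $n$ satisfies

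$$|\mu|\le|\hat\mu_t(n-1)|+\rho|x_{t,i}|.$$

Let $\mathcal T$ be the set of rows in which a support entry is read by step $\nu$, so that $|\mathcal T|\le T$. A column is read at most once per row. Hence, for every choice of $i$, the charge of every column through step $\nu$ is at most

$$W=\rho^2T+2\sum_t\max_{n\le\nu}\hat\mu_t(n)^2+2\rho^2\sum_{t\in\mathcal T}\max_{i\in\mathcal S}x_{t,i}^2.$$

Both $\hat\mu_t(n)$ and $\hat\mu_t(n)^2-\omega_{m_t(n)}$ are martingales. By Doob's inequality, the first sum has mean at most $4\rho^2\sum_t\tilde Em_t(\nu)\le4\rho^2T$.

Whether $t\in\mathcal T$ is decided before any support entry of row $t$ is seen, so this event is independent of those entries. Their maximal square has mean at most $C\log s$. It follows that $\tilde EW\le C\rho^2T\log s=o(\log p)$, and so $\tilde P(W>\Lambda)\to0$.

*Step 3: proof of (11).* Couple $\tilde P$, given $\mathcal S$, with $P^\circ_{i,\mathcal J}$ so that they agree before the cutoff. On $\{W\le\Lambda\}$ they agree through step $\nu$. Let $N_i$ be the total number of reads in column $i$. Each $i$ belongs to $\mathcal S$ with probability $\kappa$, so

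$$\tilde E[\tau\mathbf 1\{W\le\Lambda\}]\le\kappa\sum_iE_i^\circ\min\{N_i,T\}\le\kappa\sum_i(E_QN_i+T\xi)\le\kappa N+sT\xi.$$

On $\{\tau<T\}$, step $\nu$ is the last step. Since $|\hat{\mathcal S}|=s$, the same coupling gives

$$\tilde P(\tau<T,\ \hat{\mathcal S}=\mathcal S,\ W\le\Lambda)\le\frac\kappa s\sum_iP_i^\circ(i\in\hat{\mathcal S})\le\kappa+\xi.$$

Together with Step 2 and $\tau\le T$, these two bounds prove (11).

*Step 4: return to the spiked model.* Let $\mathcal E=\{\tau<T,\ \hat{\mathcal S}\ne\mathcal S\}$ and $a=\tilde P(\mathcal E)$. By (11) and Markov's inequality, $\liminf a\ge1-u/K$.

Compare $\tilde P$ with the spiked law $P$ on $\mathcal S$, the variables $g_t$, and the transcript through step $\nu$. These determine $\mathcal E$. Given $\mathcal S$ and the $g_t$, the two models differ only in the noise variance of support entries. Their divergence is therefore

$$\tfrac12\big(-\rho-\log(1-\rho)\big)\,\tilde E\tau\le u/4+o(1).$$

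By (2), $a\log(1/P(\mathcal E))\le u/4+H_b(a)+o(1)$. The event $\mathcal E$ implies an error. Letting $p\to\infty$ and then $K\to\infty$ proves the lemma. ∎

*Proof of the lower bounds:* Lemma 5.4 gives the lower bound in Theorem 5.2. For Theorem 5.1, consider a strategy with error at most $1/2$. Lemmas 3.1 and 5.3 give $N\ge c\,p\log s/(k\rho^2L)$.

Next fix $\mathcal R$ of size $s-1$ and draw $i\notin\mathcal R$ uniformly. The runs with supports $\mathcal R$ and $\mathcal R\cup\{i\}$ can be coupled to agree until column $i$ is read. The first run reads at most $N$ columns, and its output equals $\mathcal R\cup\{i\}$ for at most one $i$. Hence $1/2\le(N+1)/(p-s+1)$, which gives $N\ge p/8$.

Suppose that no absolute constant $c$ works in Theorem 5.1. Then there is a sequence of parameters and strategies with error at most $1/2$ and $N/\Psi\to0$. By the two bounds just proved, the first and third terms of (8) are negligible compared with the second. This forces $s\rho^2\to0$, $\log s=o(\log p)$ and $\kappa\rho^2N\to0$. Lemma 5.4 with $u=0$ then shows that the error tends to $1$, a contradiction. ∎

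### 5.2. A Linear Time Adaptive Algorithm

The procedure finds one support column from its variance, grows a reference set by doubling, and then classifies all the columns. Every test uses new rows. Throughout, $2\le s\le p/2$ and $\rho\le1$.

**Stage 1 (search).** Fix $\lambda>0$ and $\eta\in(0,1)$, and put

$$n=\Big\lceil\frac{\lambda}{\kappa(1-e^{-\eta})}\Big\rceil,\qquad b=\log(n/\eta).$$

Make $n$ independent trials. In each, choose a uniform column and read it until its log-likelihood ratio, for $f_1=\mathcal N(0,1+\rho)$ against $f_0=\mathcal N(0,1)$, leaves $(-\eta,b)$. Return the first column that exits at the top, and give up if there is none. This is the sequential diagonal test of [1], with a lower threshold close to zero as in [14, 15].

**Lemma 5.5.** *Stage 1 returns a support column with probability at least $1-e^{-\lambda}-\eta$. Its expected cost is $O_{\lambda,\eta}(p/(s\rho^2))$. If $\rho\to0$ and $\kappa\to0$, then with probability tending to one its cost is at most*

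$$\Big(\frac{4\lambda\eta}{1-e^{-\eta}}+o(1)\Big)\frac p{s\rho^2}.$$

*Proof:* By Wald's bounds, a support column exits at the bottom with probability at most $e^{-\eta}$, and a null column exits at the top with probability at most $e^{-b}$. The error is thus at most $(1-\kappa(1-e^{-\eta}))^n+ne^{-b}\le e^{-\lambda}+\eta$.

We have $\int\sqrt{f_0f_1}\le e^{-c\rho^2}$. So a trial lasts more than $m$ steps with probability at most $e^{\eta/2-c\rho^2m}$ on a null column, and at most $e^{b/2-c\rho^2m}$ on a support column. The length of a null trial therefore has second moment $O(\rho^{-4})$. The support trials together have expected length $O(\kappa n(1+b)/\rho^2)=O_{\lambda,\eta}(\log(1/\kappa)/\rho^2)$. This gives the expected cost.

Each increment of the log-likelihood ratio is at least $-\rho/2$. By Wald's identity, a null trial has mean length at most

$$\frac{\eta+\rho/2}{D(f_0\|f_1)}=\frac{4\eta+o(1)}{\rho^2}.$$

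The last claim follows from Chebyshev's inequality for the null trials and Markov's inequality for the support trials. ∎

The other two stages use the following test. Its inputs are a reference set $\mathcal R$ of size $j\le1/\rho$, a disjoint candidate set $\mathcal B$, numbers $y,h>0$, and an integer $M$. Put $\Delta=y\rho\sqrt j/8$.

**Extreme-row test.** In each new row, read $\mathcal R$ and compute $Y=j^{-1/2}\sum_{r\in\mathcal R}x_{t,r}$. If $Y<y$, leave the row. Otherwise the row is *selected*, and all surviving candidates are read in it. Discard a candidate as soon as, for some $m$, the sum of its first $m$ readings is below $m\Delta-h/\Delta$. After $M$ selected rows, accept the survivors.

**Stage 2 (doubling).** Fix $\delta\in(0,1/2]$ and a sufficiently large constant $H=H(\delta)\ge8$. Start with $\mathcal R$ equal to the column from Stage 1. While $j=|\mathcal R|$ satisfies $2Hj\le k$, repeat the following steps.

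1. Put each column outside $\mathcal R$ into $\mathcal B$ independently with probability $q=2Hj/s$.
2. Run the test with $y^2=\log(1/\kappa)$, $h=H$ and $M=\lceil2(2H+y^2)/\Delta^2\rceil$.
3. Replace $\mathcal R$ by any $2j$ accepted columns.

At the end, $k/(2H)<j\le\min\{k,s/2\}$.

**Stage 3 (classification).** Run the test on $\mathcal B=[p]\setminus\mathcal R$, with

$$y^2=L,\qquad h=2\log(s/\delta),\qquad M=\lceil2(h+\log(p/\delta))/\Delta^2\rceil.$$

Then take $j$ accepted columns as a new reference set and run the same test on the old set $\mathcal R$. Output all columns accepted in these two tests. The procedure gives up if it ever has too few columns to continue, or if the output does not have size $s$.

**Lemma 5.6.** *Started from a support column, Stages 2 and 3 recover $\mathcal S$ with probability at least $1-7\delta$. Their expected cost is $O_\delta\big(p+p\log s/(k\rho^2L)\big)$.*

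*Proof:* We first analyze one test.

*Null candidates.* Their readings are independent standard normals, whichever rows are selected. By the Chernoff bound, a null candidate survives $m$ readings with probability at most

$$e^{h-m\Delta^2/2}.\tag{12}$$

Its expected number of readings is therefore at most $1+2(h+1)/\Delta^2$. Since $\operatorname{Var}Y\ge1$, a row is selected with probability at least $ce^{-2y^2/3}$. For every reference set, the expected cost of the test is thus at most

$$|\mathcal B|\Big(1+\frac{2(h+1)}{\Delta^2}\Big)+M\big(|\mathcal B\cap\mathcal S|+Cje^{2y^2/3}\big).\tag{13}$$

*Support candidates.* Call $\mathcal R$ *good* if at least half of it lies in $\mathcal S$. For a good set, $\operatorname{Cov}(\sigma g_t,Y)\ge\rho\sqrt j/2$ and $\operatorname{Var}Y\le1+\rho j\le2$. Hence $\sigma g_t=\alpha Y+\zeta_t$, where $\alpha\ge\rho\sqrt j/4$ and $\zeta_t$ is a centered Gaussian independent of $Y$, with variance at most $\rho\le1/j$. In a selected row, a support candidate therefore satisfies

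$$x_{t,i}\ge2\Delta+\zeta_t+z_{t,i}.$$

Consider a centered Gaussian random walk with step variance at most $v$. By the exponential martingale inequality, the probability that it is below $-m\Delta/2-h/(2\Delta)$ at some step $m$ is at most $e^{-h/(2v)}$. Call this event a *crossing*.

Candidate $i$ is accepted if neither the $\zeta$-walk nor its own noise walk crosses, both taken over the selected rows. The common $\zeta$-walk crosses with probability at most $e^{-hj/2}$. The individual walks cross independently, each with probability at most $e^{-h/2}$.

*Stage 2.* Suppose $\mathcal R$ is good. At least $s/2$ support columns lie outside it. The number that enter $\mathcal B$ and have no individual crossing is binomial, with mean at least $(s/2)(q/2)=Hj/2$. This number is at least $Hj/4\ge2j$, except with probability $e^{-Hj/16}$.

By (12), each null column enters $\mathcal B$ and is accepted with probability at most $q\kappa e^{-H}$, independently of the others. The expected number of such columns is at most $2He^{-H}j$. The probability that there are $j$ or more is at most $(2eHe^{-H})^j$.

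For large $H$, the next reference set therefore exists and is good, except with probability $3e^{-Hj/16}$. Choose $H$ so that these probabilities sum to at most $\delta$ over $j=1,2,4,\dots$.

We have $(1+\log(1/\kappa))\kappa^{-2/3}\le C/\kappa$. So (13) bounds the expected cost of one doubling by

$$C_H\frac j\kappa\big(1+\Delta^{-2}\big)=O_H\Big(\frac{jp}s+\frac p{s\rho^2\log(p/s)}\Big).$$

There are at most $\log_2s$ doublings, and the values of $j$ sum to at most $s$. Moreover,

$$kL=k\log(p/s)+k\log(s/k)\le s\log(p/s)+s/e\le2s\log(p/s).$$

The total cost of Stage 2 is therefore within the stated bound.

*Stage 3.* With a good reference set, the first test errs with probability at most

$$e^{-hj/2}+se^{-h/2}+pe^{h-M\Delta^2/2}\le3\delta.$$

If it is correct, it returns $\mathcal S\setminus\mathcal R$, which has at least $j$ elements. The second test then has a good reference set and also errs with probability at most $3\delta$.

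For the cost, note that $\Delta^2\ge k\rho^2L/(128H)$ and $M\le1+C_\delta\log p/\Delta^2$. Also,

$$s+je^{2L/3}\le2p\kappa^{1/3},\qquad \kappa^{1/3}\log p=\kappa^{1/3}\big(\log s+\log(1/\kappa)\big)\le C\log s.$$

Substituting these in (13) gives $O_\delta(p+p\log s/\Delta^2)$, as required. ∎

*Proof of the upper bounds:* For Theorem 5.1, choose the parameters in Lemmas 5.5 and 5.6 so that the total error is at most half the target $\delta$. The expected cost is $O_\delta(\Psi)$. Stop the procedure when it reaches $2/\delta$ times this bound. By Markov's inequality, this adds at most $\delta/2$ to the error. Each read requires a bounded number of operations, and the sets $\mathcal B$ can be generated by geometric skips. So the running time is $O_\delta(\Psi)$.

For Theorem 5.2, we may assume $u>0$. Fix $\lambda<u/4$, and take $\eta$ small enough that $4\lambda\eta/(1-e^{-\eta})<u$. With probability tending to one, Stage 1 leaves a fixed positive fraction of the budget. Stages 2 and 3 have expected cost $o(N)$, so they finish within the budget with probability tending to one. Hence

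$$\limsup P_e^*(N)\le e^{-\lambda}+\eta+7\delta.$$

Let $\eta,\delta\to0$, and then let $\lambda\uparrow u/4$. ∎

For $\sigma>1$, adding independent noise and rescaling reduces the model to $\sigma=1$, where $\Psi$ is of order $p$. The bound $N\ge p/8$ holds for every $\sigma$. The optimal budget for $\sigma>1$ is therefore of order $p$.

## 6. EXAMPLES

In this section, we evaluate the formulas in closed form. Put $\phi(x)=\frac12[\log(1+x)-x/(1+x)]$. The spiked model has one block, and

$$F(\beta)=s\,E\big[\phi(m\rho)/m\big],\qquad m\sim1+\operatorname{Bin}(s-1,\beta).$$

The function $x\phi'(x)-\phi(x)$ vanishes at $0$, increases up to $1$, and then decreases, with a zero between $2$ and $3$. So $\phi(x)/x$ increases on $(0,2]$ and decreases on $[3,\infty)$. It follows that

$$\Gamma=\phi(s\sigma^2)\quad\text{if }s\sigma^2\le2,\qquad\qquad\Gamma=s\,\phi(\sigma^2)\quad\text{if }\sigma^2\ge3.$$

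Thus the list in Lemma 4.4 is best built from complete rows when the signal is weak, and from sparsely sampled rows when it is strong. As $\sigma\to0$, we have $\Gamma\sim s^2\sigma^4/4$. By Corollary 3.2, the corresponding slotwise constant is at most $(2s-1)\sigma^4/4$.

Theorem 4.1 also covers patterns that are invisible on the diagonal. For a pair with unit variances and correlation $0<|r|<1$, it gives

$$\Gamma=\frac12\log(1-r^2)+\frac{r^2}{1-r^2}.$$

For the budget, take $s=\lfloor\sqrt p\rfloor$ and $s\sigma^2=1$. By Theorem 5.1, the optimal number of reads and the optimal running time are both $\Theta(p^{3/2})$. Every slotwise strategy needs $\Omega(p^{3/2}\log p)$ reads, even with unlimited computation.

## 7. CONCLUSION

We have studied the identification of correlated Gaussian components by an observer who reads one entry at a time. For every fixed covariance pattern, we have found the optimal high-dimensional error exponent. For the spiked model with $2\le s\le p/2$, we have found the order of the optimal budget and running time, and the exact limiting error probability when the search for a first component dominates. The converses also hold for the slotwise strategies of [1]. The procedures assume known parameters and an unlimited supply of samples, and by Corollary 3.2 their performance cannot in general be attained without adapting within a sample.

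## 8. REFERENCES

[1] J. Geng, W. Xu, and L. Lai, "Identifying correlated components in high-dimensional multivariate Gaussian models," in *Proc. IEEE ICASSP*, 2017.

[2] J. Geng, W. Xu, and L. Lai, "Detection of correlated components in multivariate Gaussian models," in *Proc. IEEE Inform. Theory Workshop*, pp. 224–228, 2015.

[3] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Annals of Statistics*, vol. 37, pp. 2877–2921, 2009.

[4] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *Proc. Conf. on Learning Theory*, 2013.

[5] C. Gao, Z. Ma, and H. H. Zhou, "Sparse CCA: Adaptive estimation and computational barriers," *Annals of Statistics*, vol. 45, 2017.

[6] R. M. Castro, G. Lugosi, and P.-A. Savalle, "Detection of correlations with adaptive sensing," *IEEE Trans. Inform. Theory*, vol. 60, pp. 7913–7927, 2014.

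[7] S. Nitinawarat, G. Atia, and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[8] M. Malloy and R. Nowak, "Sequential testing for sparse recovery," *IEEE Trans. Inform. Theory*, vol. 60, pp. 7862–7873, 2014.

[9] R. M. Castro, "Adaptive sensing performance lower bounds for sparse signal detection and support estimation," *Bernoulli*, vol. 20, pp. 2217–2246, 2014.

[10] O. Goldreich and D. Ron, "Testing distributions of huge objects," in *Proc. Innovations in Theoretical Computer Science*, 2022.

[11] T. Adar and E. Fischer, "Refining the adaptivity notion in the huge object model," arXiv:2306.16129.

[12] E. S. Lander and D. Botstein, "Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps," *Genetics*, vol. 121, pp. 185–199, 1989.

[13] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inform. Theory*, vol. 65, 2019.

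[14] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[15] M. Malloy, G. Tang, and R. Nowak, "The sample complexity of search over multiple populations," *IEEE Trans. Inform. Theory*, vol. 59, 2013.

[16] A. Birnbaum, I. M. Johnstone, B. Nadler, and D. Paul, "Minimax bounds for sparse PCA with noisy high-dimensional data," *Annals of Statistics*, vol. 41, 2013.
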